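# Safeguarding the Spike-and-Slab LASSO: Exact Domination of Least Squares in High-Dimensional Gaussian Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse estimators such as the Spike-and-Slab LASSO improve greatly on least squares when the coefficients are sparse, but can be far worse otherwise. We show that in Gaussian regression of large rank $r$ this exposure can be removed exactly. Our randomized safeguard reruns an arbitrary estimator on perturbed responses, and then reports either the original estimate or a slightly shrunken least squares fit. The result has strictly smaller prediction risk than least squares at every coefficient vector. Wherever the original estimator beats least squares by a constant factor with probability tending to one, it is reported unchanged with probability tending to one. This second guarantee requires that the norm of the mean, in noise units, lie below a prespecified bound $\exp\{o(\sqrt r)\}$, or that the design have full column rank and three coefficients vanish. The exponent $\sqrt r$ cannot be improved. The variance may be unknown, given enough residual degrees of freedom. For known variance, we also show that any risk function is asymptotically matched on the same sets by an admissible estimator that dominates least squares, and we convert the Spike-and-Slab LASSO prior into a proper prior whose posterior mean dominates least squares.

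**Keywords:** Admissibility; Minimaxity; Multiple shrinkage; Spike-and-slab; Variable selection.

## 1 Introduction

Consider the linear model

$$Y=X\beta_0+\sigma z,\qquad z\sim\mathcal N_n(0,I),\tag{1.1}$$

where $X$ is a fixed $n\times p$ matrix of rank $r$. The Spike-and-Slab LASSO (SSL) of Ročková and George (2018) rests on the prior

$$\Pi(\beta\mid\theta)=\prod_{j=1}^p\big[\theta\psi_1(\beta_j)+(1-\theta)\psi_0(\beta_j)\big],\qquad \psi_i(b)=\tfrac{\lambda_i}{2}e^{-\lambda_i|b|}.\tag{1.2}$$

Under conditions on the design and the hyperparameters, they bound the prediction loss of its global mode by a multiple of $q\log p$ when $\beta_0$ has $q$ nonzero entries. They also advocate non-separable penalties, which allow the coordinates to share information.

The classical reward for sharing information is a risk below that of least squares at *every* $\beta_0$ (James and Stein, 1961). Sparse rate theorems give no such protection. When $X=I_p$ and $\sigma=1$, a rule that sets to zero all observations below a threshold $\Delta\ge2$ in magnitude has risk at least $p\Delta^2/8$ at $\beta_0=(\Delta/2,\dots,\Delta/2)'$. For the usual thresholds this is of order $p\log p$, against $p$ for least squares. Indeed, no coordinatewise rule can dominate least squares: maximal risks add over coordinates, and the one-dimensional minimax estimator is unique.

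Must one choose between a sparse estimator and Stein's guarantee? We prove that in high dimensions one need not.

1. For large $r$, any estimator can be safeguarded so that it strictly dominates least squares, yet is rarely altered where it beats least squares by a constant factor (Theorem 1). The latter holds for signals of norm up to a prespecified $\sigma\exp\{o(\sqrt r)\}$. For designs of full column rank it holds at all vectors with three zero entries. No continuity is required, so the result covers the local modes that SSL algorithms actually return.
2. For known variance and on the same sets, any risk function is matched, up to a factor $1+o(1)$ and a vanishing additive term, by an admissible estimator that dominates least squares (Theorem 2).
3. Both conclusions fail for general signals of norm up to $\sigma\exp(B\sqrt r)$ when $B$ is a large constant (Theorem 3).
4. For known variance and $r\ge5$, every proper prior has an explicit proper companion whose posterior mean dominates least squares and satisfies an oracle inequality relative to the original prior (Theorem 4).

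The problem of doing well on a favored set, subject to a bound on the maximal risk, goes back to Hodges and Lehmann (1952); see also Berger (1982) and Bickel (1983). In fixed dimension the conflict is real. Classical pretest estimators are not minimax (Sclove et al., 1972), and consistent selection forces unbounded scaled maximal risk (Leeb and Pötscher, 2008).

Exact domination is known for particular constructions, including the multiple shrinkage estimators of George (1986) and the thresholding rules of Zhou and Hwang (2005). Sparse Bayesian theory instead establishes asymptotic optimality over sparse classes (Castillo et al., 2015; Song, 2020). Closest in purpose to this paper is the c-value of Trippe et al. (2024), which uses the data to decide whether an alternative should replace a default estimate. It controls the probability of a harmful switch, mainly for affine alternatives, and does not give domination in risk. We know of no earlier result that gives exact domination while retaining the output of an arbitrary estimator.

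Section 2 constructs the safeguard, Section 3 develops its risk properties, and Section 4 gives the fully Bayes construction. Section 5 concludes with a discussion. Proofs are in the Appendix.

## 2 The Safeguarded Estimator

### 2.1 Canonical Form

Let the columns of $U$ be an orthonormal basis of the column space of $X$, and write

$$y=U'Y\sim\mathcal N_r(\mu,\sigma^2I),\qquad \mu=U'X\beta_0,\qquad e=Y-Uy .$$

The residual $e$ is independent of $y$. Put $\hat\sigma^2=\sigma^2$ if the variance is known, and $\hat\sigma^2=\|e\|^2/(n-r)$ otherwise. A measurable estimator $\hat\beta$ induces $\delta(y)=U'X\hat\beta(Uy+e)$. We suppress $e$, which is held fixed in all refits.

We use the loss $\|\delta-\mu\|_Q^2=(\delta-\mu)'Q(\delta-\mu)$, where $Q$ is positive definite with largest eigenv$\!$alue one, and denote the risk by $\mathcal R(\mu,\delta)$. Least squares is $\delta(y)=y$, with constant risk $d\sigma^2$, where

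$$d=\operatorname{tr}Q .$$

Prediction loss corresponds to $Q=I$ and $d=r$. When $r=p$, a rescaling of $\|\hat\beta-\beta_0\|^2$ is also of this form, with $d=\lambda_{\min}(X'X)\operatorname{tr}(X'X)^{-1}$.

### 2.2 The Fallback

Let $\mathcal V$ be the union of $K$ subspaces $V_1,\dots,V_K$ of $\mathbb R^r$, each of codimension at least three. Two choices are of main interest.

* For any design with $r\ge3$, take $\mathcal V=\{0\}$.
* When $r=p\ge3$, take the $K=\binom p3$ subspaces on which three given coefficients vanish.

Fix a radius $R\ge r\|Q^{-1}\|$. We aim to preserve $\delta$ whenever $\operatorname{dist}(\mu,\mathcal V)\le R\sigma$, distance being Euclidean.

Denote by $P_i$ the orthogonal projection onto $V_i^\perp$. The fallback averages weak shrinkage rules of the type studied by Berger (1976):

$$\delta^F(y)=y-\frac1K\sum_{i=1}^K\frac{\hat\sigma^2\,Q^{-1}P_iy}{\hat\sigma^2+y'P_iQ^{-1}P_iy}.\tag{2.1}$$

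**Lemma 1.** *Assume that $\sigma$ is known or that $n-r$ exceeds an absolute constant. Then $\|\delta^F-y\|_Q\le\hat\sigma/2$ and, with $D=\operatorname{dist}(\mu,\mathcal V)/\sigma$,*

$$\mathcal R(\mu,\delta^F)\le\sigma^2\Big[d-\frac1{8KR(1+D^2)}\Big].$$

This small saving will pay for all of the safeguard's mistakes.

### 2.3 Implementation via Perturbed Refits

Write $h(y)=\delta(y)-y$. The gain of $\delta$ over least squares at $y$ is the unobserved quantity

$$\Gamma(y)=\|y-\mu\|_Q^2-\|\delta(y)-\mu\|_Q^2=2h(y)'Q(\mu-y)-\|h(y)\|_Q^2 .$$

Call $y$ *eligible* if $\|h(y)\|_Q\le3\hat\sigma\sqrt d$ and $\operatorname{dist}(y,\mathcal V)\le4R\hat\sigma$. For a margin $\varepsilon\in(0,1/2]$, a confidence parameter $\Lambda\ge1$ and a large absolute constant $C_0$, set

$$t=C_0\log(KR),\qquad s=\frac{C_0\Lambda}{\varepsilon^2d},\qquad \kappa=\frac{\varepsilon}{C_0},\qquad M=\lceil t/\kappa\rceil.\tag{2.2}$$

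Starting from $y_0=y$, generate $y_j=y_{j-1}+\hat\sigma\sqrt s\,Q^{1/2}Z_j$ with independent $Z_j\sim\mathcal N_r(0,I)$, and compute

$$\hat\Gamma_j=\frac2s\,h(y_j)'(y_{j-1}-y_j)-\|h(y_j)\|_Q^2.\tag{2.3}$$

Check $j$ *passes* if $y_j$ is eligible and $\hat\Gamma_j\ge\varepsilon d\hat\sigma^2/2$. Otherwise it *fails*.

| Algorithm: The Safeguard |
|---|
| (a) Draw an integer $G\ge0$ with $P(G\ge i)=(1-\kappa)^i$, and set $N=(M-G)_+$. |
| (b) For $j=1,\dots,N$, set $W_j=1+\kappa$ if check $j$ passes and $W_j=1/2$ if it fails. |
| (c) If $y$ is eligible, accept with probability $\min\{1,\,W_1,\,W_1W_2,\dots,W_1\cdots W_N\}$. Otherwise reject. |
| (d) Return $\delta^\star=\delta(y)$ on acceptance and $\delta^\star=\delta^F(y)$ on rejection. |

Table 1: The safeguarded estimator. On acceptance, the reported coefficient vector is $\hat\beta(Y)$ itself.

Statistics like (2.3) are familiar from randomized risk estimation (Breiman, 1992; Oliveira et al., 2024). They assess $\delta$ only at the perturbed points, whereas we want to report it at the observed point, where a discontinuous estimator could behave quite differently.

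Steps (a) and (c) overcome this difficulty. Inserting one more check at the start of the path raises the acceptance probability by at most a factor close to one if that check passes, and roughly halves it if the check fails. But inserting a step barely changes the law of the path. Hence nearly all accepted starting points would have passed a check of their own. The asymmetric treatment of the two estimators is in the spirit of Even-Dar et al. (2008) in online learning.

## 3 Risk Considerations

### 3.1 Domination and Agreement

**Theorem 1.** *There are absolute constants $C_0,C_1,c>0$ with the following property. Let $\varepsilon\in(0,1/2]$, $\Lambda\ge1$ and $R\ge r\|Q^{-1}\|$ satisfy*

$$\Lambda^{3/2}\log(KR)\le c\,\varepsilon^3\sqrt d.\tag{3.1}$$

*If $\sigma$ is unknown, assume also that*

$$\Lambda+\log(KR)\le c\,\varepsilon^2(n-r).\tag{3.2}$$

*Then, for every measurable estimator, the procedure in Table 1 satisfies the following.*

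*(a) $\mathcal R(\mu,\delta^\star)<d\sigma^2$ for every $\mu\in\mathbb R^r$ and $\sigma>0$.*

*(b) Whenever $\operatorname{dist}(\mu,\mathcal V)\le R\sigma$,*

$$P(\text{reject})\le\frac{C_1}{\varepsilon}\Big\{P\big(\|\delta(y)-\mu\|_Q^2>(1-\varepsilon)d\sigma^2\big)+e^{-\Lambda}\Big\}.$$

Part (a) is a finite-sample statement with no restriction on the signal or on the quality of $\delta$. Some condition on quality is unavoidable in (b). By Markov's inequality, an estimator obeying (a) cannot agree, with probability tending to one, with an estimator whose loss exceeds $(1+\varepsilon)d\sigma^2$ with probability tending to one.

Taking $Q=I$, $\varepsilon=1/2$, $R=r^A$ and $\Lambda=A\log r$ yields the following.

**Corollary 1.** *Fix $A\ge1$ and let $r$ be sufficiently large. Suppose that $\sigma$ is known, or that $n-r\ge C_A\log r$ for a suitable constant $C_A$. From $O(\log r)$ runs of any estimator $\hat\beta$, and polynomially many further arithmetic operations, one obtains a randomized $\hat\beta^\star$ with*

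$$E\|X(\hat\beta^\star-\beta_0)\|^2<r\sigma^2\quad\text{for all }\beta_0,$$

$$P(\hat\beta^\star\ne\hat\beta)\le2C_1\Big\{P\big(\|X(\hat\beta-\beta_0)\|^2>r\sigma^2/2\big)+r^{-A}\Big\}\quad\text{if }\|X\beta_0\|\le r^A\sigma .$$

*When $r=p$, the second bound also holds at every $\beta_0$ with at least three zero entries, however large the others are.*

Thus, on these sets, whenever an SSL estimate has prediction loss $O_P(\sigma^2q\log p)$ with $q\log p=o(r)$, its safeguarded version equals it with probability tending to one. Rates in probability, limit distributions and selection properties are all inherited.

For example, let $X=I_p$, $\sigma=1$ and $q\le p/3$, and suppose that the nonzero coefficients exceed $4\sqrt{\log p}$ in magnitude. With probability tending to one, hard thresholding at $2\sqrt{\log p}$ finds the support and has loss below $p/2$. Its safeguarded version is therefore both selection consistent and exactly minimax.

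### 3.2 Matching an Arbitrary Risk Function

If only the risk is to be preserved, no margin over least squares is needed, and the randomization can be removed.

**Theorem 2.** *Let $\sigma=1$ be known, and let $\varepsilon,\Lambda,R$ be as in Theorem 1, including (3.1). For every estimator $\delta=\delta(y)$ there is a nonrandomized admissible estimator $\delta^\dagger$ with $\mathcal R(\mu,\delta^\dagger)<d$ for all $\mu$, and*

$$\mathcal R(\mu,\delta^\dagger)\le(1+6\varepsilon)\,\mathcal R(\mu,\delta)+C_1de^{-\Lambda}\qquad\text{whenever }\operatorname{dist}(\mu,\mathcal V)\le R .$$

For $Q=I$, every admissible estimator is generalized Bayes (Brown, 1971). Sharp asymptotic constants can therefore be attained by posterior means that also dominate least squares.

**Corollary 2.** *Let $X=I_p$ and $\sigma=1$. For all large $p$ there is an admissible generalized Bayes estimator whose risk is below $p$ everywhere, and whose maximal risk over $q$-sparse vectors is at most $(2+o(1))\,q\log(p/q)$ along every sequence $1\le q=o(p)$. The estimator does not depend on $q$.*

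Su and Candès (2016, Theorem 1.1) show that SLOPE, with Benjamini–Hochberg weights at a fixed level, has this maximal risk, which is the asymptotic minimax value. The corollary follows by applying Theorem 2 to SLOPE with the second choice of $\mathcal V$, $R=p$, $\Lambda=2\log p$ and $\varepsilon=p^{-1/7}$.

### 3.3 The Limit on Signal Strength

For $\mathcal V=\{0\}$, condition (3.1) permits $\varepsilon\to0$ and $\Lambda\to\infty$ whenever $\log R=o(\sqrt d)$. This range cannot be enlarged by any construction.

**Theorem 3.** *Let $Q=I$ and $\sigma=1$. For every $\gamma\in(0,1)$ there is $B>0$ such that, for all large $d$, there exist a finite set $T\subset\{\|\mu\|\le e^{B\sqrt d}\}$ and an estimator $\delta$ with the following properties.*

*(a) $P_\mu(\delta=\mu)\ge1-\gamma$ and $\mathcal R(\mu,\delta)\le3\gamma d$ for every $\mu\in T$.*

*(b) Every estimator $\delta^\star$, randomized or not, with $\sup_\mu\mathcal R(\mu,\delta^\star)\le d$ satisfies $P_\mu(\|\delta^\star-y\|\le1)\ge1-\gamma$ for some $\mu\in T$.*

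At such a point $\delta$ usually recovers the mean exactly, while $\delta^\star$ is essentially least squares.

The additive term in Theorem 2 is $o(d)$ throughout the range $\log(KR)=o(\sqrt d)$. Under (3.1) it can be made $o(1)$ only in the slightly smaller range $\log(KR)=o\{\sqrt d/(\log d)^{3/2}\}$. The vanishing additive term announced in Section 1 is to be read in this narrower sense: per coordinate in the full range, and in absolute terms in the smaller one.

## 4 A Fully Bayes Variant

The prior behind Theorem 2 is implicit and may be improper. We now give an explicit proper one, for prediction loss with $\sigma=1$. Denote by $\phi_v$ the $\mathcal N_r(0,vI)$ density, and by $\bar\Pi$ the law of $U'X\beta$ under a proper prior $\Pi$. The *companion prior* draws $(a,b,v,w)$ from the distribution proportional to

$$\phi_{v+w}(a-b)\,\bar\Pi(da)\,\bar\Pi(db)\,dv\,dw,\qquad v,w\ge2,\tag{4.1}$$

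and then draws

$$\mu\sim\mathcal N_r\Big(\frac{wa+vb}{v+w},\ \Big(\frac{vw}{v+w}-1\Big)I\Big).$$

**Theorem 4.** *Let $r\ge5$ and $\sigma=1$. For every design and every proper $\Pi$, the companion prior is proper. Its posterior mean $\delta^\Pi$ is admissible, has prediction risk below $r$ everywhere, and satisfies*

$$\mathcal R(\mu,\delta^\Pi)\le8-4\log\int e^{-\|X(\beta-\beta_0)\|^2/4}\,\Pi(d\beta).\tag{4.2}$$

*In particular, let $\|X_j\|^2=n$, and let $\Pi$ be (1.2) with $p^{-A}\le\theta\le1/p$, $\lambda_0\ge4p\sqrt n$ and $\sqrt n/p\le\lambda_1\le4\sqrt{n\log p}$. If $\beta_0$ has $q\ge1$ nonzero entries, the risk is at most $C_A\,q\log p+4\lambda_1\|\beta_0\|_1$, where $C_A$ depends only on $A$.*

No identifiability condition is involved. Apart from the constant 8, (4.2) is the bound for exponential weighting (Leung and Barron, 2006; Dalalyan and Tsybakov, 2008), obtained here together with exact domination. Proper Bayes minimax rules for a single target are due to Strawderman (1971). For multiple targets, see Bhagwat et al. (preprint).

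## 5 Discussion

In high-dimensional Gaussian regression, the choice of a sparse estimator can be separated from protection against its failure. The SSL and its hyperparameters may be chosen for their behavior on sparse signals, and domination of least squares added afterwards.

There are limitations. The constants in (2.2) are large and have not been optimized, so we make no claim about moderate dimensions. The estimate returned on rejection is not sparse. The admissible estimator of Theorem 2 is not explicit, and we have not studied the computation of $\delta^\Pi$. Finally, the proofs rely on Gaussian errors.

## A Proofs of Sections 2 and 3

### A.1 Proof of Lemma 1

*Proof.* Let $g_i=-\hat\sigma^2Q^{-1}P_iy/(\hat\sigma^2+x_i)$, where $x_i=y'P_iQ^{-1}P_iy$. Then

$$\|g_i\|_Q^2=\frac{\hat\sigma^4x_i}{(\hat\sigma^2+x_i)^2}\le\min\Big\{\frac{\hat\sigma^2}4,\frac{\hat\sigma^4}{\hat\sigma^2+x_i}\Big\},$$

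which gives the first claim. Because $\operatorname{tr}P_i\ge3$,

$$-\operatorname{div}(Qg_i)=\hat\sigma^2\Big[\frac{\operatorname{tr}P_i}{\hat\sigma^2+x_i}-\frac{2x_i}{(\hat\sigma^2+x_i)^2}\Big]\ge\frac{\hat\sigma^2}{\hat\sigma^2+x_i}.$$

Put $w=\hat\sigma^2/\sigma^2$ and $x=x_i/\sigma^2$, which are independent. Stein's identity, applied conditionally on $w$, yields

$$d\sigma^2-\mathcal R(\mu,y+g_i)\ge\sigma^2E\,\frac{w(2-w)}{w+x}.$$

The integrand is at least $1/[2(1+x)]$ when $|w-1|\le1/2$, is nonnegative when $w\le2$, and is at least $-w^2/(1+x)$ when $w>2$. If $w=1$ or $n-r$ is large enough, its expectation is therefore at least $E[1/(4(1+x))]\ge1/[4(1+Ex)]$.

For the subspace nearest to $\mu$, we have $1+Ex\le1+\|Q^{-1}\|(r+D^2)\le2R(1+D^2)$. Averaging over $i$ and using convexity of the loss completes the proof. ∎

### A.2 Proofs of Section 3.1

Throughout, $C$ denotes absolute constants that do not depend on $C_0$ or $c$. We first take $C_0\ge20000$ large, and then $c$ small. Condition (3.1) then ensures

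$$12Ms\sqrt{d\Lambda}\le\log2,\qquad 2Ms\le\frac{\varepsilon}{1000},\qquad 12s\sqrt{dt}\le\kappa,\qquad \varepsilon\sqrt d\ge32 .\tag{A.1}$$

It also makes $(t+\Lambda)/(\varepsilon^2d)$ as small as we wish.

We use the following inequality for independent standard normal $\xi_i$ and a real vector $a$:

$$P\Big(\sum_ia_i(\xi_i^2-1)>2\|a\|\sqrt x+2\|a\|_\infty x\Big)\le e^{-x}.\tag{A.2}$$

This is Lemma 1 of Laurent and Massart (2000). Its proof applies to coefficients of either sign, since $\log Ee^{u(\xi_i^2-1)}\le u^2/(1-2|u|)$ for $|u|<1/2$.

By (3.2) and (A.2), the event $\mathcal A=\{|\sigma^2/\hat\sigma^2-1|\le\varepsilon/1000\}$ has $P(\mathcal A^c)\le e^{-2(t+\Lambda)}$. Unless stated otherwise, we condition on a residual $e$ for which $\mathcal A$ holds, and rescale so that $\hat\sigma=1$. Then

$$y_j\sim\mathcal N_r(\mu,\Sigma_j),\qquad\Sigma_j=\tau^2I+jsQ,\qquad|\tau^2-1|\le\varepsilon/1000 .$$

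For the analysis, we continue the path and its checks up to $j=2M$.

Call a point $y$ *typical* if $\big|\|y-\mu\|_Q^2-d\big|\le\varepsilon d/16$ and $\|y-\mu\|\le2R$. Since $\operatorname{tr}Q^2\le d$ and $R\ge r\ge d$, (A.2) gives

$$P(y_j\text{ is not typical})\le e^{-2(t+\Lambda)},\qquad0\le j\le2M.\tag{A.3}$$

By Lemma 1 and (A.1), every typical $y$ satisfies

$$\big|\|\delta^F(y)-\mu\|_Q^2-\|y-\mu\|_Q^2\big|\le2\sqrt d\le\varepsilon d/16.\tag{A.4}$$

We will need two lemmas.

**Lemma A.1.** *Denote by $E_v$ expectation under $\mathcal N_r(\mu,\tau^2I+vQ)$. Let $v,w\ge0$ and $1\le x\le d$, and assume $\rho=|v-w|\sqrt{dx}\le1/4$. Then every measurable $f$ with values in $[0,1]$ satisfies $E_vf\le e^{6\rho}E_wf+e^{-x}$.*

*Proof.* Let $\omega_i$ be the eigenvalues of $Q$, and define $a_i$ by $1+a_i=(\tau^2+v\omega_i)/(\tau^2+w\omega_i)$. Under the first law, the log-likelihood ratio of the first law to the second equals

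$$\tfrac12\sum_ia_i(\xi_i^2-1)+\tfrac12\sum_i[a_i-\log(1+a_i)].$$

Here $\|a\|_\infty\le2|v-w|\le1/2$ and $\|a\|\le2|v-w|\sqrt d$. The second sum is at most $\|a\|^2\le\rho$. By (A.2), the first sum exceeds $8\rho$ with probability at most $e^{-x}$. Off that event, the likelihood ratio is at most $e^{6\rho}$. ∎

**Lemma A.2.** *If $js\le\varepsilon/1000$ and $y_j$ is eligible and typical, then*

$$P\big(|\hat\Gamma_j-\Gamma(y_j)|>\varepsilon d/4\ \big|\ y_j\big)\le2e^{-\varepsilon^2ds/5000}.$$

*Proof.* Given $y_j$, the vector $y_{j-1}-y_j$ is normal with mean $sQ\Sigma_j^{-1}(\mu-y_j)$ and covariance at most $sQ$. Hence $\hat\Gamma_j-\Gamma(y_j)$ is conditionally normal with mean

$$2h(y_j)'Q(\Sigma_j^{-1}-I)(\mu-y_j)$$

and variance at most $4\|h(y_j)\|_Q^2/s\le36d/s$. The matrix $\Sigma_j^{-1}-I$ commutes with $Q$ and has norm at most $\varepsilon/400$. The mean is therefore at most $\varepsilon d/8$ in absolute value, and the Gaussian tail bound gives the claim. ∎

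For $s$ as in (2.2), this bound is at most $e^{-\Lambda}/4$.

#### A.2.1 Proof of Theorem 1(a)

*Proof.* **Step 1: a shift inequality.** With the empty product equal to one, define

$$\chi_j(y)=E\Big[\min_{0\le i\le j}W_1\cdots W_i\ \Big|\ y_0=y\Big],\qquad\chi(y)=\sum_{j=0}^MP(N=j)\chi_j(y).$$

Thus $\chi(y)$ is the acceptance probability at an eligible $y$. The path is a time-homogeneous Markov chain, and $W_j$ is a fixed function of $(y_{j-1},y_j)$. Dropping the term $i=0$ from the minimum therefore gives

$$\chi_{j+1}(y)\le E[W_1\chi_j(y_1)\mid y_0=y].$$

Moreover, $P(N=j)\ge(1-\kappa)P(N=j+1)$ for $0\le j<M$, and $P(N=0)=(1-\kappa)^M\le e^{-t}$. Multiplying the last display by $P(N=j)$, summing over $j$ and taking expectations, we obtain

$$(1-\kappa)E\chi(y_0)\le E[W_1\chi(y_1)]+e^{-t}.\tag{A.5}$$

**Step 2: accepted points are mostly good.** Call a point *good* if it is eligible and $\Gamma\ge\varepsilon d/4$ there. Otherwise call it *bad*. Write

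$$P_g=E[\chi(y_0);\,y_0\text{ good}],\qquad P_b=E[\chi(y_0);\,y_0\text{ bad}].$$

If $y_1$ is bad and typical, check 1 passes with conditional probability at most $1/4$, by Lemma A.2 or by ineligibility. In that case $E[W_1\mid y_1]\le3/4$. In every case $W_1\le1+\kappa$. Using (A.3),

$$E[W_1\chi(y_1)]\le(1+\kappa)E[\chi(y_1);\,y_1\text{ good}]+\tfrac34E[\chi(y_1);\,y_1\text{ bad}]+Ce^{-t}.$$

By Lemma A.1 with $x=t$, and (A.1), replacing $y_1$ by $y_0$ in either expectation costs at most a factor $1+\kappa$ and an additive $e^{-t}$. Thus (A.5) yields

$$(1-\kappa)(P_g+P_b)\le(1+\kappa)^2P_g+\tfrac34(1+\kappa)P_b+Ce^{-t}.$$

Since $\kappa\le1/14$, this implies

$$P_b\le32\kappa P_g+Ce^{-t}.\tag{A.6}$$

**Step 3: the excess risk.** At a good typical point, (A.4) shows that the loss of $\delta$ is below that of $\delta^F$ by at least $\varepsilon d/8$. At any eligible point,

$$\|\delta(y)-\mu\|_Q^2\le18d\hat\sigma^2+2\|y-\mu\|_Q^2,\tag{A.7}$$

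which is at most $21d$ if the point is typical. Atypical points contribute at most $Cde^{-t}$, by (A.3), (A.7) and the Cauchy–Schwarz inequality. The conditional risk of $\delta^\star$ therefore exceeds that of $\delta^F$ by at most

$$-\frac{\varepsilon d}8P_g+21dP_b+Cde^{-t}\le Cde^{-t},$$

where we used (A.6) and $672\kappa\le\varepsilon/8$.

Now undo the rescaling and integrate over $e$. The contribution of $\mathcal A^c$ is again controlled by (A.7) and the Cauchy–Schwarz inequality. Hence, for every $\mu$,

$$\mathcal R(\mu,\delta^\star)-\mathcal R(\mu,\delta^F)\le Cd\sigma^2e^{-t}.\tag{A.8}$$

**Step 4: paying for the excess.** Let $D=\operatorname{dist}(\mu,\mathcal V)/\sigma$. Eligibility of $y$ requires $\|y-\mu\|+4R\hat\sigma\ge D\sigma$. By Markov's inequality with eighth moments, this has probability at most $C(R/D)^8$. So (A.7) also bounds the left side of (A.8) by $Cd\sigma^2(R/D)^4$. Because $d\le R$, the smaller of the two bounds is at most

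$$Cd\sigma^2e^{-t/2}\min\{1,(R/D)^2\}\le\frac{C\sigma^2R^3(KR)^{-C_0/2}}{1+D^2}.$$

For $C_0$ large, this is strictly less than the saving in Lemma 1. ∎

#### A.2.2 Proof of Theorem 1(b)

*Proof.* We return to the conditional, rescaled model, in which $\operatorname{dist}(\mu,\mathcal V)\le R\tau$. Let

$$\alpha=P\big(\|\delta(y_0)-\mu\|_Q^2>(1-\varepsilon)d\tau^2\big).$$

Call $y$ *excellent* if it is typical and $\|\delta(y)-\mu\|_Q^2\le(1-\varepsilon)d\tau^2$. An excellent point is eligible, by the triangle inequality, and has $\Gamma(y)\ge3\varepsilon d/4$.

By (A.1), Lemma A.1 with $x=\Lambda$ compares the laws of any two of $y_0,\dots,y_{2M}$ at the cost of a factor 2 and an additive $e^{-\Lambda}$. Together with (A.3) and Lemma A.2, this gives

$$P(\text{check }j\text{ fails})\le2\alpha+Ce^{-\Lambda},\qquad1\le j\le2M.\tag{A.9}$$

A union bound would lose a factor $M$, so we use the covering argument behind the maximal ergodic theorem. For $0\le i<M$, let $\mathcal B_i$ be the event that $W_{i+1}\cdots W_{i+j}<1$ for some $1\le j\le M$. Such a block of $j$ checks contains at least $\kappa j/2$ failures.

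Take the first index $i$ for which $\mathcal B_i$ occurs, together with a corresponding block length $j$. Repeat, starting from index $i+j$. The resulting blocks of checks are disjoint and lie in $\{1,\dots,2M\}$, while the intervals $[i,i+j)$ cover all indices at which the event occurs. Therefore

$$\sum_{i<M}\mathbb I_{\mathcal B_i}\le\frac2\kappa\sum_{j\le2M}\mathbb I\{\text{check }j\text{ fails}\}.$$

By (A.9), some $i<M$ has $P(\mathcal B_i)\le C(\alpha+e^{-\Lambda})/\kappa$.

Time homogeneity gives $P(\mathcal B_i)=Ef(y_i)$, where $f(y)=P(\mathcal B_0\mid y_0=y)$. Lemma A.1 then yields $P(\mathcal B_0)\le2P(\mathcal B_i)+e^{-\Lambda}$. If $y_0$ is excellent and $\mathcal B_0$ does not occur, the algorithm accepts with probability one. The conditional probability of rejection is thus at most $C(\alpha+e^{-\Lambda})/\kappa$. Integrating over $e$ and adding $P(\mathcal A^c)$ completes the proof. ∎

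### A.3 Proof of Theorem 2

*Proof.* Use a single check, with the larger step $s=C_0(t+\Lambda)/(\varepsilon^2d)$. For $c$ small, (3.1) gives $s\le\varepsilon/1000$ and $12s\sqrt{d\Lambda}\le\varepsilon$. In particular, (A.3) holds for $j=0,1$. Let $\tilde\delta=\delta(y_1)$ if the check passes, and $\tilde\delta=\delta^F(y_0)$ otherwise.

Denote by $\mathcal E$ the event that $y_0$ and $y_1$ are typical, and that either $y_1$ is ineligible or $|\hat\Gamma_1-\Gamma(y_1)|\le\varepsilon d/4$. By (A.3) and Lemma A.2, $P(\mathcal E^c)\le3e^{-2(t+\Lambda)}$. By (A.7) and Lemma 1, the loss of $\tilde\delta$ has second moment at most $Cd^2$. So $\mathcal E^c$ contributes at most $Cde^{-t-\Lambda}$ to its risk.

On $\mathcal E$, the loss of $\delta^F(y_0)$ is within $\varepsilon d/8$ of $d$. If the check passes, the loss of $\delta(y_1)$ is at most $d+\varepsilon d/16-\varepsilon d/4$, which is smaller. Hence $\tilde\delta$ satisfies (A.8). Step 4 above, applied to $y_1$, gives $\mathcal R(\mu,\tilde\delta)<d$ for all $\mu$.

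Now suppose $\operatorname{dist}(\mu,\mathcal V)\le R$. If the check fails on $\mathcal E$, then $y_1$ is not excellent, so the loss of $\delta(y_1)$ exceeds $(1-\varepsilon)d$. Whether or not the check passes, we thus have on $\mathcal E$

$$\|\tilde\delta-\mu\|_Q^2\le(1+3\varepsilon)\min\{\|\delta(y_1)-\mu\|_Q^2,\ d\}.$$

By Lemma A.1, the minimum has expectation at most $(1+\varepsilon)\mathcal R(\mu,\delta)+de^{-\Lambda}$. This proves both risk bounds for $\tilde\delta$.

Finally, consider the set of nonrandomized estimators whose risk nowhere exceeds that of $\tilde\delta$. By Jensen's inequality it contains $E[\tilde\delta\mid y]$. It is a convex subset of the Hilbert space with squared norm $\mathcal R(0,\cdot)$, and it is closed by Fatou's lemma. Let $\delta^\dagger$ be its unique element of smallest norm. A nonrandomized estimator at least as good as $\delta^\dagger$ belongs to the set and has no larger norm, so it equals $\delta^\dagger$ almost everywhere. Randomized competitors reduce to this case by Jensen's inequality. Hence $\delta^\dagger$ is admissible. ∎

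### A.4 Proof of Theorem 3

*Proof.* The construction follows the maximal code argument of Feinstein (1954). Let $B^2=8/\gamma$, $R=e^{B\sqrt d}$ and $\rho^2=d+B\sqrt d$. By Chebyshev's inequality, the shell

$$S(\mu)=\{y:|\|y-\mu\|^2-d|\le B\sqrt d\}$$

has $P_\mu$-probability at least $1-\gamma/4$.

For as long as possible, select points $\mu_i$ with $\|\mu_i\|\le R$ such that $E_i=S(\mu_i)\setminus\bigcup_{j<i}E_j$ has $P_{\mu_i}(E_i)\ge1-\gamma/2$. These sets are disjoint, have volume at least $1/2$, and lie in a bounded region. The selection therefore stops, at $T=\{\mu_1,\dots,\mu_J\}$.

Let $\delta=\mu_i$ on $E_i$, and $\delta=y$ elsewhere. At $\mu\in T$, the loss vanishes outside an event of probability at most $\gamma/2$, and never exceeds $(\rho+\|y-\mu\|)^2$. Its expectation is thus at most $(2\gamma+o(1))d$, which proves (a).

By maximality, $P_\mu(\bigcup_jE_j)\ge\gamma/4$ whenever $\|\mu\|\le R$. Integrating over this ball shows that $\bigcup_jE_j$ has at least $\gamma/4$ times its volume. Hence $J\ge(\gamma/4)(R/\rho)^d$. The function $f(y)=J^{-1}\sum_i\phi_1(y-\mu_i)\mathbb I_{E_i}(y)$ vanishes for $\|y\|>R+\rho$, and satisfies

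$$f\le\frac4\gamma\Big(\frac\rho R\Big)^d(2\pi)^{-d/2}e^{-(d-B\sqrt d)/2}.$$

Put $v=(R+\rho)^2/d$. Since $\phi_v\ge(2\pi v)^{-d/2}e^{-d/2}$ on the support of $f$, for large $d$ we obtain

$$\frac f{\phi_v}\le\frac4\gamma\Big(\frac{\rho^2}d\Big)^{d/2}\Big(1+\frac\rho R\Big)^de^{B\sqrt d/2}\le\frac8\gamma e^{B\sqrt d}.\tag{A.10}$$

Under the prior $\mathcal N_d(0,(v-1)I)$, the marginal density of $y$ is $\phi_v$, and the Bayes rule $(1-1/v)y$ has Bayes risk $d-d/v$. If the risk of $\delta^\star$ never exceeds $d$, then under this marginal

$$E\|\delta^\star-(1-1/v)y\|^2\le d/v,\qquad\text{and so}\qquad E\|\delta^\star-y\|^2\le4d/v.$$

By (A.10) and Markov's inequality,

$$\frac1J\sum_iP_{\mu_i}(\|\delta^\star-y\|>1)\le\frac\gamma2+\frac8\gamma e^{B\sqrt d}\,\frac{4d^2}{R^2}\le\gamma$$

for large $d$. This proves (b). ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 4

*Proof.* The mass of (4.1) is at most $\int_2^\infty\!\int_2^\infty(v+w)^{-r/2}\,dv\,dw$, which is finite for $r\ge5$. Write $m_v=\phi_v*\bar\Pi$ and $u=\int_2^\infty m_v\,dv$. The identity

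$$\phi_v(y-a)\phi_w(y-b)=\phi_{v+w}(a-b)\,\phi_{vw/(v+w)}\Big(y-\frac{wa+vb}{v+w}\Big)$$

shows that the marginal density of $y$ under the companion prior is proportional to $u^2$. Hence $\delta^\Pi=y+2\nabla\log u$.

The heat equation gives $\Delta u=-2m_2$. The score of a Gaussian location mixture grows at most linearly, and $m_2/u$ is bounded because $m_v\ge(2/v)^{r/2}m_2$. The risk formula of Stein (1981) therefore applies:

$$\mathcal R(\mu,\delta^\Pi)=r+4E\frac{\Delta u}u=r-8E\frac{m_2}u<r.\tag{B.1}$$

As the unique Bayes rule for a proper prior with finite Bayes risk, $\delta^\Pi$ is admissible.

Let $H(y)=-4\log\int e^{-\|y-a\|^2/4}\,\bar\Pi(da)$. For $v\ge2$, Jensen's inequality gives $\int e^{-\|y-a\|^2/(2v)}\bar\Pi(da)\le e^{-H/(2v)}$. Substituting $x=2/v$ and using $x\le e^{x-1}$, we find that

$$\frac u{m_2}\le2\int_0^1x^{r/2-2}e^{H(1-x)/4}\,dx\le\frac8{2r-8-H}\qquad\text{when }H<2r-8 .$$

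Thus $8m_2/u\ge2r-8-H$ everywhere, and (B.1) is at most $EH(y)-r+8$.

Let $\nu$ be the probability measure proportional to $e^{-\|\mu-a\|^2/4}\bar\Pi(da)$. Another application of Jensen's inequality gives

$$H(y)\le H(\mu)+\int\big(\|y-a\|^2-\|\mu-a\|^2\big)\,\nu(da).$$

The integral has expectation $r$, which proves (4.2).

For the last assertion, let $S$ be the support of $\beta_0$. With prior probability at least $1/4$, all coordinates outside $S$ come from the spike. Given this, Markov's inequality shows that $\|\beta_{S^c}\|_1\le1/(2\sqrt n)$ with probability at least $1/2$. Independently, every coordinate in $S$ lies within $1/(2q\sqrt n)$ of its true value with probability at least

$$\Big(\frac{\theta\lambda_1}{2q\sqrt n}\Big)^qe^{-\lambda_1\|\beta_0\|_1-\lambda_1/(2\sqrt n)}\ge p^{-(A+3)q}\,e^{-\lambda_1\|\beta_0\|_1-2\sqrt{\log p}}.$$

On the intersection of these events, $\|X(\beta-\beta_0)\|\le\sqrt n\,\|\beta-\beta_0\|_1\le1$. Restricting the integral in (4.2) to this intersection completes the proof. ∎

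## References

Berger, J. O. (1976). Admissible minimax estimation of a multivariate normal mean with arbitrary quadratic loss. *Ann. Statist.* 4, 223–226.

Berger, J. O. (1982). Selecting a minimax estimator of a multivariate normal mean. *Ann. Statist.* 10, 81–92.

Bhagwat, P., Strawderman, W. E. and George, E. I. Proper Bayes minimax multiple shrinkage estimation. Preprint.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.* 87, 738–754.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43, 1986–2018.

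Dalalyan, A. and Tsybakov, A. (2008). Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. *Mach. Learn.* 72, 39–61.

Even-Dar, E., Kearns, M., Mansour, Y. and Wortman, J. (2008). Regret to the best vs. regret to the average. *Mach. Learn.* 72, 21–37.

Feinstein, A. (1954). A new basic theorem of information theory. *Trans. IRE Prof. Group Inform. Theory* 4, 2–22.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.* 14, 188–205.

Hodges, J. L. and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* 23, 396–407.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 1302–1338.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* 142, 201–211.

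Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 3396–3410.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18.

Ročková, V. and George, E. I. (2018). The Spike-and-Slab LASSO. *J. Amer. Statist. Assoc.* 113, 431–444.

Sclove, S. L., Morris, C. and Radhakrishnan, R. (1972). Non-optimality of preliminary-test estimators for the mean of a multivariate normal distribution. *Ann. Math. Statist.* 43, 1481–1490.

Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. arXiv:2004.05307.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Strawderman, W. E. (1971). Proper Bayes minimax estimators of the multivariate normal mean. *Ann. Math. Statist.* 42, 385–388.

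Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Ann. Statist.* 44, 1038–1068.

Trippe, B. L., Deshpande, S. K. and Broderick, T. (2024). Confidently comparing estimates with the c-value. *J. Amer. Statist. Assoc.* 119.

Zhou, H. H. and Hwang, J. T. G. (2005). Minimax estimation with thresholding and its application to wavelet analysis. *Ann. Statist.* 33, 101–125.
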